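# On the Dynamic Range of Wavelet Ridge Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lilly and Olhede expressed the bias of wavelet ridge analysis as a series controlled by the stability level $\delta$ of the signal, plus a residual. We determine when the residual can be neglected. The signals considered are noise-free, are stable through a fixed order $N\ge2$ at all times, and have an instantaneous frequency within a factor of two of its value at the analysis time. A bias bound in terms of $\delta$ alone exists, for some $N$, if and only if the frequency-domain wavelet continues analytically, with polynomial growth, to a strip about the whole real axis. For the generalized Morse wavelets this requires integer $\beta$ and even integer $\gamma$. With any other Morse wavelet, the transform of an arbitrarily weakly modulated signal can approximate, at one instant, any continuous function on a compact range of scales. For these wavelets we find the amplitude dynamic range at which the worst-case error becomes unbounded as $\delta\to0$. It is a power of $1/\delta$, with a logarithmic factor, unless both parameters are integers, in which case it is doubly exponential. Finally, under a monotonicity assumption, a dynamic range $R(\delta)$ is tolerated by some rapidly decaying analytic wavelet exactly when $\int_0\ln\ln R(\delta)\,d\delta<\infty$.

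## I. Introduction

This paper establishes limits on the bias bounds that can hold for wavelet ridge analysis. That method [2], [3] estimates a modulated oscillation by reading its analytic wavelet transform (AWT) along a curve of maxima. Lilly and Olhede [1] found the leading term of the resulting bias. For a fixed wavelet it is of second order in the *stability level* $\delta$, which bounds the logarithmic derivatives of the demodulated analytic signal. Their expansion ends with a residual, and their bound on it involves the energy of the whole signal. The natural improvement would be a bound in terms of $\delta$ alone.

Later error estimates do not decide whether this is possible. The multivariate theory of [4] includes a bound on the Taylor remainder, relative to the present amplitude, in its definition of stability. The estimate of Daubechies, Lu and Wu [5], used in the recent ridge theory of [6], restricts the absolute rate of change of the amplitude and requires finite moments of the wavelet. The stability level of [1] restricts only the relative rate of change, so the amplitude may grow like $e^{\delta|t|}$ for a long time. No analytic wavelet decays exponentially, so the desired bound cannot follow from decay.

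Our purpose is to find the wavelets for which the bound nevertheless holds, and to measure how badly it fails for the other Morse wavelets and for rapidly decaying wavelets. It fails for the $\gamma=3$ wavelets favored in [1]. On the other hand, the Cauchy wavelet that decays only like $t^{-2}$ tolerates a dynamic range at which every rapidly decaying analytic wavelet fails.

Several ingredients have precedents. That an analytic signal can imitate a negative frequency is a form of superoscillation [8], and our example of it is modeled on the extremal functions of analytic continuation from an interval [9]. The log-log integral is that of the Levinson–Sjöberg theorem, whose connection with quasianalyticity is classical; see [10]. The new step is to conceal such functions inside a signal that is weakly modulated at every time, and to match the resulting lower bounds with upper bounds.

Section II gives the background, and Section III the basic construction. Section IV treats unlimited dynamic range, and Section V finds the limits on dynamic range. A discussion follows, and the longer proofs are in the appendices.

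## II. Background

### A. Modulated Oscillations

Let $f=x_+$ be the analytic signal of a real signal $x$. Its instantaneous bandwidth $\upsilon$, frequency $\omega$, and complex frequency $\eta$ are defined by $f'/f=\upsilon+i\omega=i\eta$. We analyze the signal at $t=0$, and normalize so that $f(0)=\omega(0)=1$.

**Definition 1: The Stable Class.** Let $N\ge2$. The class $\mathcal S_N(\delta,R)$ consists of the finite-energy analytic signals $f\in C^N(\mathbb R)$, without real zeros and with $f(0)=\omega(0)=1$, such that for all real $t$
$$
\tfrac12\le\omega\le2,\qquad |\upsilon|\le\delta,\qquad |\eta^{(n-1)}|\le\delta^n\ \ (2\le n\le N),\qquad |f|\le R. \tag{1}
$$
We call $R$ the *dynamic range*. The value $R=\infty$ denotes the union over all finite $R$.

In [1] the derivatives are measured against $\omega(t)$ instead of $\omega(0)$, which changes $\delta$ by at most a factor of two. Our counterexamples have level at most $\delta$ in both senses.

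Put $h=e^{-it}f$. Then $|(\ln h)'|\le\delta+\min(\delta^2|t|,1)$, and the Bell polynomial formula of [1] gives, for $n\le N$,
$$
|h^{(n)}(t)|\le C\,[\delta+\min(\delta^2|t|,1)]^n\min(R,e^{\delta|t|}). \tag{2}
$$
Throughout, constants may depend on the wavelet, on $N$, and on fixed auxiliary parameters, but not on $\delta$, $R$ or $f$.

Bounded analytic signals are identified with their bounded holomorphic extensions to the upper half-plane. For such a function $g$, $\ln|g|$ is at most the Poisson integral of its boundary values [12]. The Poisson integral $\mathcal P$ of $\lambda\min(|t|,L)$ satisfies
$$
\mathcal P(iy)=\frac{\lambda y}{\pi}\ln\Big(1+\frac{L^2}{y^2}\Big)+\frac{2\lambda L}{\pi}\arctan\frac yL
\le\frac{\lambda y}{\pi}\Big[2+\ln\Big(1+\frac{L^2}{y^2}\Big)\Big]. \tag{3}
$$

### B. The Analytic Wavelet Transform

Let $\psi\in L^1\cap L^2$ be an analytic wavelet with Fourier transform $\Psi$, and put $H=\Psi^*/2$. Thus $H(\nu)=0$ for $\nu\le0$. We use the normalization of [1] with peak frequency one, so that $H(1)=1$ and $H'(1)=0$. The AWT of $x$ at time zero is
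$$
W_f(s)=\frac1{2s}\int\psi^*(t/s)f(t)\,dt .
$$
The same formula defines $W_g$ for any bounded $g$. We write $H_s(\nu)=H(s\nu)$ and $D=-i\,d/dt$.

If $G(\nu)=\int k(t)e^{i\nu t}dt$ with $k\in L^1$, we call $k$ the *kernel* of $G$ and put $\langle G,g\rangle=\int kg$. In particular $W_g(s)=\langle H_s,g\rangle$. When the bounded function $g$ has spectrum in $[\nu_0,\infty)$, the pairing depends only on the restriction of $G$ to that half-line, because an integrable analytic signal has integral zero. We therefore use the pairing whenever some $L^1$ kernel represents $G$ on that half-line.

For $f\in\mathcal S_N(\delta,R)$ and $\delta\le1$, Taylor's theorem and (2) give
$$
|\langle G,f\rangle-G(1)+i\upsilon(0)G'(1)|\le C\delta^2\int|k(t)|(1+|t|)^4\min(R,e^{\delta|t|})\,dt, \tag{4}
$$
provided the integral is finite.

### C. The Generalized Morse Wavelets

For $\beta,\gamma>0$ these wavelets are given, on $\nu>0$, by
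$$
H(\nu)=\nu^\beta e^{(\beta/\gamma)(1-\nu^\gamma)}=\sum_{k\ge0}c_k\nu^{\alpha_k},\qquad \alpha_k=\beta+k\gamma, \tag{5}
$$
where every $c_k$ is nonzero. They decay like $|t|^{-\beta-1}$ [7]. When $\beta$ and $\gamma$ are integers, (5) defines an entire function, which we denote by $\widetilde H$. Since $H$ is holomorphic near $\nu=1$, each Morse wavelet meets the suitability criteria of [1] once $\delta$ is small.

### D. Wavelet Ridge Analysis

The value $W_f(1)$ is the *localized analytic signal* of [1]. Its worst-case bias is
$$
E_N(\delta,R)=\sup\{|W_f(1)-1|:f\in\mathcal S_N(\delta,R)\}.
$$
The *ridge estimate* of $f(0)$ is $W_f(\hat s)$, where $\hat s$ maximizes $|W_f|$ over a compact interval of scales containing $1$.

**Definition 2: Tolerance and Failure.** Fix $N$ and a function $R(\delta)$. A wavelet *tolerates* $R(\delta)$ if $W_f(s)\to H(s)$ as $\delta\to0$, uniformly over $f\in\mathcal S_N(\delta,R(\delta))$ and over $s$ in some fixed neighborhood of $1$. It *fails* at $R(\delta)$ if $\limsup_{\delta\to0}E_N(\delta,R(\delta))=\infty$.

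If $|H|$ has a unique maximum, tolerance implies that the ridge estimate from that neighborhood converges uniformly to $f(0)$. Failure implies that its error is unbounded, since $|W_f(\hat s)|\ge|W_f(1)|$.

### E. Outstanding Questions

1. Which wavelets tolerate unlimited dynamic range?
2. How wrong can the transform be for the remaining Morse wavelets, and where does failure begin?
3. How much can be gained by making the wavelet decay rapidly?

## III. Construction of Modulated Oscillations

In this section we show that the stable class, although nonlinear, contains up to a slow taper a translate of a large ball in a linear space.

### A. Concealing a Perturbation

Let $\mathcal A$ be the space of bounded analytic signals with $N$ bounded continuous derivatives, and let $\mathcal A_0$ be the subspace on which $g(0)=g'(0)=0$. For a weight $w$ put
$$
\|g\|_w=\max_{0\le j\le N}\sup_t|g^{(j)}(t)|/w(t).
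$$
We write $\|g\|_\lambda$ when $w=e^{\lambda|t|}$. Finite energy will be obtained with the taper $\chi(t)=(1-2it)/(1-it)^2$.

**Theorem 1: The Concealment Theorem.** *Fix $N\ge2$ and $0<\theta<1$. There are $c,\delta_*>0$ with the following property. For $\delta\le\delta_*$ and $\ell\ge1$, put*
$$
\lambda=\theta\delta,\qquad L=\ell/\lambda,\qquad w(t)=\exp[\ell\tanh(|t|/L)]. \tag{6}
$$
*There is a carrier $b\in\mathcal A$ such that, for every $g\in\mathcal A_0$ with $\|g\|_w\le1$ and all sufficiently small $\epsilon>0$,*
$$
f_\epsilon(t)=[b(t)+c\delta^Ng(t)]\chi(\epsilon t)\in\mathcal S_N(\delta,e^\ell). \tag{7}
$$
*This signal has $|\omega(t)-1|\le\delta^N$ at all times. The carrier has spectrum in $[\frac12,\frac32]$ and satisfies*
$$
|b(t)|\le2e^{\lambda|t|},\qquad |b(iy)|\le2e^{-y/3}\quad(y\ge0). \tag{8}
$$
*As $\ell\to\infty$ with $\delta$ fixed, $b$ converges pointwise in the closed upper half-plane.*

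*Proof:* See Appendix A. ∎

Two consequences will be used repeatedly. First, dominated convergence gives $W_{f_\epsilon}\to W_b+c\delta^NW_g$, uniformly on compact sets of scales. Using both $g$ and $-g$ shows that $E_N(\delta,e^\ell)\ge c\delta^N|W_g(1)|$. The projection
$$
\Pi g=g-g(0)+ig'(0)(e^{it}-1)
$$
maps $\mathcal A$ to $\mathcal A_0$ with norm at most $4$, and changes $W_g(1)$ by $ig'(0)$. Hence
$$
|W_g(1)|\le\big[1+4c^{-1}\delta^{-N}E_N(\delta,e^\ell)\big]\|g\|_w\qquad(g\in\mathcal A). \tag{9}
$$

Second, $w$ increases with $|t|$ and tends to $e^{\lambda|t|}$ locally uniformly as $\ell\to\infty$. Since each $g\in\mathcal A$ has bounded derivatives,
$$
\|g\|_\lambda\le\tfrac12\quad\Longrightarrow\quad\|g\|_w\le1\ \text{ for all large }\ell. \tag{10}
$$

### B. Continuation in Frequency

We call $G$ *continuable* if its restriction to $(0,\infty)$ extends holomorphically, with at most polynomial growth, to some strip $|\Im\nu|<\sigma$.

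**Lemma 1: The Duality Lemma.** *Suppose $G$ has an integrable kernel and, for some $\lambda>0$, $|\langle G,g\rangle|\le C\|g\|_\lambda$ on $\mathcal A_0$. Then $G$ is continuable.*

*Proof:* The projection $\Pi$ extends the bound to $\mathcal A$. The map $g\mapsto(e^{-\lambda|t|}g^{(j)})_{j\le N}$ embeds $\mathcal A$ isometrically in $C_0(\mathbb R)^{N+1}$. By the Hahn–Banach and Riesz theorems, the functional is represented by finite measures $\varrho_j$. Taking $g=e^{i\nu t}$ with $\nu>0$ gives
$$
G(\nu)=\sum_{j=0}^N(i\nu)^j\int e^{i\nu t-\lambda|t|}\,d\varrho_j(t),
$$
which supplies the continuation to $|\Im\nu|<\lambda$. ∎

The next lemma is a form of the Pólya–Macintyre representation [13]. Let $\mathcal C_\mu$ be the positively oriented boundary of the half-strip $\Re\nu\ge\mu$, $|\Im\nu|\le1$.

**Lemma 2: The Contour Bound.** *Let $G$ be holomorphic near this half-strip and $O(|\nu|^{-2})$ at infinity within it. Let $g$ be bounded and continuous, with spectrum in $[\nu_0,\infty)$ for some $\nu_0>\mu$. Then*
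$$
|\langle G,g\rangle|\le\int_{\mathcal C_\mu}|G|\,|d\nu|\times\left[\int_{\mathbb R}|g(t)|e^{-|t|}dt+\int_0^\infty|g(iy)|e^{\mu y}dy\right]. \tag{11}
$$

*Proof:* Define $g^\sharp(\nu)=(2\pi)^{-1}\int g(z)e^{-i\nu z}dz$, integrating along the ray from $0$ to $+\infty$, $i\infty$ or $-\infty$ according as $\nu$ lies on the lower, left or upper edge. The bracket in (11) bounds $|g^\sharp|$, so it suffices to prove $\langle G,g\rangle=\int_{\mathcal C_\mu}Gg^\sharp d\nu$.

For $g=e^{i\xi z}$ with $\xi\ge\nu_0$, we have $g^\sharp=1/[2\pi i(\nu-\xi)]$, and the identity is Cauchy's formula. In general write $g=e^{i\nu_0z}g_0$, with $g_0$ bounded in the upper half-plane. The function $g_0(\epsilon^{-1}\tan(\epsilon z+i\epsilon^2))$ is an absolutely convergent power series in $e^{2i\epsilon z}$. It tends boundedly to $g_0$ on the closed half-plane as $\epsilon\to0$, so dominated convergence completes the proof. ∎

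## IV. Analysis at Unlimited Dynamic Range

### A. General Wavelets

**Theorem 2: The Continuation Criterion.** *For a wavelet as in Section II-B, the following are equivalent.*

*(a) $E_N(\delta,\infty)<\infty$ for some $N\ge2$ and some $\delta>0$.*

*(b) $H$ is continuable.*

*(c) For some $N\ge2$, the wavelet tolerates $R=\infty$ and $E_N(\delta,\infty)=O(\delta^2)$.*

*If the continuation is bounded, (c) holds for every $N\ge2$.*

*Proof:* Clearly (c) implies (a). Under (a) we may decrease $\delta$ until Theorem 1 applies. Then (9), (10) and Lemma 1 give (b).

Assume (b), and take $N\ge2$ such that the continuation is $O((1+|\nu|)^{N-2})$. For $\frac12\le s\le2$, split the continuation of $H_s$ as
$$
Q_s(\nu)+(\nu-1)^NG_s(\nu),\qquad Q_s(\nu)=p_s(\nu)e^{-(\nu-1)^2},
$$
where $p_s$ is the Taylor polynomial of degree $N-1$ of $H_s(\nu)e^{(\nu-1)^2}$ at $1$. By Plancherel's theorem,
$$
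W_f(s)=\langle Q_s,f\rangle+\langle G_s,(D-1)^Nf\rangle. \tag{12}
$$
The kernel of $Q_s$ has Gaussian decay. By (4), the first term is therefore $H(s)-i\upsilon(0)sH'(s)+O(\delta^2)$.

The function $G_s$ is holomorphic and $O((1+|\nu|)^{-2})$ on $|\Im\nu|\le\sigma/4$, uniformly in $s$. Shifting the line of integration shows that its kernel is $O(e^{-\sigma|t|/4})$. Since $|(D-1)^Nf|=|h^{(N)}|$, the second term is $O(\delta^N)$ by (2). Together with $H'(1)=0$, this proves (c). ∎

For a Morse wavelet with integer $\beta$ and even integer $\gamma$, the function $\widetilde H$ is bounded on every horizontal strip. These wavelets thus satisfy (c) for every $N\ge2$.

### B. The Remaining Morse Wavelets

**Theorem 3: The Arbitrary Transform Theorem.** *Take a Morse wavelet for which $\beta$ is not an integer or $\gamma$ is not an even integer. Let $N\ge2$ and $\delta>0$, and let $I\subset(0,\infty)$ be a compact interval. Then the functions $W_f|_I$, with $f\in\mathcal S_N(\delta,\infty)$, are uniformly dense in the complex-valued continuous functions on $I$.*

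*Proof:* We may assume $\delta\le\delta_*$, with $\theta=\frac12$. We first show that the convex balanced set
$$
\{W_g|_I:\ g\in\mathcal A_0,\ \|g\|_\lambda\le\tfrac12\} \tag{13}
$$
is dense. If it is not, integration against some nonzero complex measure $\varrho$ on $I$ is bounded on it. By Lemma 1, the function
$$
G(\nu)=\int H(s\nu)\,d\varrho(s)=\sum_kc_km_k\nu^{\alpha_k},\qquad m_k=\int s^{\alpha_k}d\varrho(s),
$$
is then continuable.

Suppose $\beta$ and $\gamma$ are not both integers. Holomorphy at zero and uniqueness of asymptotic expansions force $m_k=0$ whenever $\alpha_k$ is not an integer. This happens for at least one of any two consecutive indices.

Suppose instead that both are integers and $\gamma$ is odd. Write $G(\nu)=\nu^\beta\Phi(\nu^\gamma)$, where
$$
\Phi(\zeta)=e^{\beta/\gamma}\int s^\beta e^{-\beta s^\gamma\zeta/\gamma}\,d\varrho(s).
$$
This entire function has exponential type and is bounded in the closed right half-plane. It has polynomial growth on the negative axis, because $G$ is continuable and $\gamma$ is odd. The Phragmén–Lindelöf principle in the two left quadrants shows that $\Phi$ is a polynomial. It tends to zero at $+\infty$, so every $m_k$ vanishes.

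In either case, $z\mapsto\int(s/\max I)^z\,d\varrho(s)$ is bounded and holomorphic in $\Re z>0$, and its zeros violate the Blaschke condition. It therefore vanishes identically, and $\varrho=0$. This contradiction proves that (13) is dense.

Next apply (11), with $G=H_s$ and $\mu=\frac14$, to the difference of two carriers with different values of $\ell$. By (8) and dominated convergence, $W_b$ converges uniformly on $I$ to a function $U$ as $\ell\to\infty$.

Given a continuous target $V$, choose $g$ as in (13) with $c\delta^NW_g$ close to $V-U$. Then choose $\ell$ so large that $W_b$ is close to $U$ and, by (10), $\|g\|_w\le1$. For small $\epsilon$, the transform of the signal (7) is close to $V$. ∎

### C. Comments and Interpretation

Taking $V(s)=\zeta H(\nu s)$ produces an arbitrarily weakly modulated signal whose transform on $I$ imitates that of a pure tone of any frequency $\nu$ and complex amplitude $\zeta$. Taking $V$ to be a large constant defeats every rule for selecting a scale in $I$, including both ridge definitions of [1].

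This does not contradict the representation theorem of [1], which retains its residual. It shows that stability and suitability together do not control that residual.

When Theorem 2(c) holds, the residual is harmless. For $N\ge3$, keeping one more Taylor term in (4) gives the bias formula of [1] with a uniform error,
$$
W_f(1)=1-\tfrac12H''(1)\,[\upsilon^2(0)+i\eta'(0)]+O(\delta^3).
$$
The reason is that an analytic signal cannot distinguish $H$ from its continuation.

## V. Limits on Dynamic Range

### A. The Generalized Morse Wavelets

Write $\Lambda=\ln(1/\delta)$.

**Theorem 4: The Dynamic Range Theorem.** *Fix $N\ge2$ and a Morse wavelet.*

*(i) Let $\beta$ and $\gamma$ be integers with $\gamma$ odd, and put*
$$
R(\delta)=\exp\exp\big(A\Lambda^{1/\gamma}/\delta\big),\qquad A_*=\frac\pi2\Big(\frac{N\gamma}{\beta}\Big)^{1/\gamma}.
$$
*The wavelet tolerates $R(\delta)$ if $0<A<A_*$, and fails at $R(\delta)$ if $A>A_*$.*

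*(ii) Suppose $\beta$ and $\gamma$ are not both integers. Put $\kappa=\beta$ if $\beta$ is not an integer, and $\kappa=\beta+\gamma$ otherwise. Let*
$$
R_*(\delta)=\delta^{-N-\kappa}\Lambda^{2\kappa}.
$$
*The wavelet tolerates $R(\delta)$ if $R/R_*\to0$, and fails at $R(\delta)$ if $R/R_*\to\infty$.*

*Proof:* The two parts are proved in Appendices B and C. ∎

The two limits have different causes. In (ii), a concealed component near zero frequency leaks through the first noninteger power in (5). In (i) there is no such power. Instead, a concealed analytic component imitates, near $t=0$, a tone of negative frequency $-M$, with $M\approx(2\delta/\pi)\ln\ln R$. The wavelet responds to it with the continued value $\widetilde H(-M)$, even though $H(-M)=0$. For odd $\gamma$ this value grows like $e^{\beta M^\gamma/\gamma}$, and failure begins when it exceeds $\delta^{-N}$.

### B. Rapidly Decaying Wavelets

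Call $\psi$ *rapidly decaying* if $\psi(t)=O(|t|^{-n})$ for every $n$.

**Theorem 5: The Log-Log Barrier.** *Fix $N\ge2$. Let $e\le R(\delta)<\infty$ on $(0,1]$, and suppose $\delta\ln R(\delta)$ is nonincreasing in $\delta$. If*
$$
\int_0^1\ln\ln R(\delta)\,d\delta<\infty, \tag{14}
$$
*then some band-limited, rapidly decaying analytic wavelet tolerates $R(\delta)$, with $E_N(\delta,R(\delta))=O(\delta^2)$. If the integral diverges, every rapidly decaying analytic wavelet fails at $R(\delta)$.*

*Proof:* See Appendix D. ∎

### C. Implications for Choice of Wavelet

Consider $R(\delta)=\exp\exp(1/\delta)$. Every rapidly decaying analytic wavelet fails at this range, by Theorem 5. Every Morse wavelet with integer parameters tolerates it, by Theorems 2 and 4. This includes $\beta=\gamma=1$, whose tails decay like $t^{-2}$. The decay rate therefore does not order wavelets by their sensitivity to distant parts of the same oscillation.

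The oceanographic example of [1] uses $\gamma=3$, with $\beta=\frac32$, $3$ and $7$. For $N=2$, the first of these wavelets has a limit of order $\delta^{-7/2}\Lambda^3$, while the other two have doubly exponential limits. This is a reason to round $\beta$ to an integer. The further distinction between odd and even $\gamma$ decides which uniform bounds are true, but for small $\delta$ it appears only at enormous dynamic ranges.

## VI. Discussion

For the signals of Definition 1, the bias theory of [1] can be freed from its dependence on the global size of the signal precisely when the wavelet is continuable. The Morse family then divides into three classes, with unlimited, doubly exponential, and polynomial dynamic range.

These are worst-case results for a single noise-free oscillation at one instant. Leakage from noise or unrelated components is a separate matter, for which time decay remains relevant. The limits are also asymptotic for a fixed wavelet, and are not uniform in $(\beta,\gamma)$. For instance, the leakage found in Appendix C carries a factor $1/\Gamma(-\kappa)$, which tends to zero as $\kappa$ approaches an integer.

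## Appendix A: Proof of the Concealment Theorem

*The amplitude.* For an integer $m$ to be chosen, set
$$
v(t)=\ell\tanh(t/L),\qquad a(t)=\cosh^m(v(t)/m).
$$
We have $|v'|\le\lambda$ and $|v^{(j)}|\le C\ell L^{-j}\le C\lambda^j$. Thus $|(\ln a)'|\le\lambda$.

For $2\le n\le N$, expand $(\ln a)^{(n)}$ by the chain rule. The term $\tanh(v/m)v^{(n)}$ is at most $C\ell^2L^{-n}/m\le C\lambda^n/m$ in modulus. Every other term is the product of $m^{1-k}$ with $k\ge2$, a bounded derivative of $\ln\cosh$, and derivatives of $v$ of total order $n$. It obeys the same bound. We can therefore fix $m=m(N)$ so that
$$
|(\ln a)^{(n)}|\le\lambda^n\le\theta\delta^n\qquad(1\le n\le N). \tag{15}
$$
Also $\max(1,2^{-m}w)\le a\le\cosh v\le\min(e^{\lambda|t|},0.6e^\ell)$.

*Band limitation.* Let $\varphi$ be smooth, real and even, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Put $a_1=\varphi(D)a$, which is entire and is real on the real axis.

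On $|\Im z|\le\pi L/4$ we have $|\tanh(z/L)|\le1$, so $|a(z)|\le e^\ell$. For $0\le y\le L/4$, taking Fourier transforms shows that
$$
(a-a_1)^{(j)}(\cdot+iy)=K_j(D)\big[a(\cdot+iy+iL/2)+a(\cdot+iy-iL/2)\big],
$$
where $K_j(\nu)=(i\nu)^j[1-\varphi(\nu)]/[2\cosh(L\nu/2)]$. The kernel of $K_j$ has $L^1$ norm at most $C(\|K_j\|_2+\|K_j'\|_2)\le Ce^{-L/10}$. Taking $\delta_*\le1/24$, we obtain
$$
|(a-a_1)^{(j)}(t+iy)|\le Ce^{-L/20}\qquad(j\le N,\ 0\le y\le L/4). \tag{16}
$$
This is $o(\delta^N)$ uniformly in $\ell$, because $L\ge1/\delta$.

*The carrier.* Define $b=e^{it}a_1/a_1(0)$. Its spectrum lies in $[\frac12,\frac32]$, and (16) gives $|b(t)|\le\min(2e^{\lambda|t|},e^\ell)$.

For $y\le L/4$ the number $v(iy)$ is imaginary, so $|a(iy)|\le1$ and $|b(iy)|\le2e^{-y}$. For $y\ge L/4\ge6\ell$, the spectral condition gives $|b(iy)|\le e^{\ell-y/2}\le e^{-y/3}$. This proves (8). By (16), $b(z)\to e^{iz}\cosh^m(\lambda z/m)$ as $\ell\to\infty$.

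*The perturbation.* Write $b+c\delta^Ng=ae^{it}(1+r)$. By (15), $|(1/a)^{(j)}|\le C/a\le C/w$. With (16) this gives
$$
|r^{(j)}|\le Cc\delta^N+o(\delta^N)\qquad(0\le j\le N).
$$
Choose $c$ and $\delta_*$ so that $\ln(1+r)$ and its first $N$ derivatives are bounded by $(1-\theta)\delta^N/4$.

The taper is a finite-energy analytic signal without real zeros. It has $\chi(0)=1$, $\chi'(0)=0$ and $|\chi|^2\le4/3$. For small $\epsilon$, the first $N$ derivatives of $\ln\chi(\epsilon t)$ are also bounded by $(1-\theta)\delta^N/4$.

It follows that $f_\epsilon(0)=\omega(0)=1$, $|f_\epsilon|\le e^\ell$ and $|\omega-1|\le\delta^N$. The bounds on $\upsilon$ and $\eta^{(n-1)}$ in (1) hold with the additional factor $(1+\theta)/2$. For small $\delta_*$, this margin also makes the stability level in the sense of [1] at most $\delta$. ∎

## Appendix B: Proof of the Doubly Exponential Limit

Here $\ell=\ln R=\exp(A\Lambda^{1/\gamma}/\delta)$. As $M\to\infty$, uniformly for $\frac12\le s\le2$,
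$$
\int_{\mathcal C_{-M-1}}|\widetilde H(s\nu)|\,|d\nu|\le\exp\big[(1+o(1))(\beta/\gamma)(sM)^\gamma\big]. \tag{17}
$$
Indeed, the part with $\Re\nu\ge0$ contributes $O(1)$, and $|\nu|\le M+2$ on the rest. Note also that $(\beta/\gamma)(2A_*/\pi)^\gamma=N$.

*Tolerance.* Choose $0<\epsilon<\frac12$ with $(1+\epsilon)^2A<A_*$, and put $\lambda=(1+\epsilon)\delta$ and $L=2\ell/\lambda$. Let $g=(D-1)^Nf$. Since $\delta^{-N}\le R$ for small $\delta$, (2) gives
$$
|g(t)|\le C\delta^N\exp[\lambda\min(|t|,L)].
$$
By (3), $|g(iy)|\le C\delta^Ne^{(M+\lambda)y}$, where
$$
M=\frac{2\lambda}\pi\ln L=(1+\epsilon)\frac{2A}\pi\Lambda^{1/\gamma}+o(1).
$$
Thus the bracket in (11), with $\mu=-M-1$, is $O(\delta^N)$.

Form the splitting (12) from $\widetilde H$. Its first term is again $H(s)+O(\delta)$. On the contour, $|G_s(\nu)|\le|\widetilde H(s\nu)|+|Q_s(\nu)|$, and the integral of $|Q_s|$ is bounded. By (11) and (17), the second term is at most
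$$
\delta^{\,N-N[(1+\epsilon)sA/A_*]^\gamma+o(1)}.
$$
This tends to zero uniformly for $|s-1|\le\epsilon$.

*Failure.* Choose $\theta<1$ with $\theta A>A_*$, and now take $\lambda$, $L$ and $w$ from (6). Put $B=e^{1/\delta}$, which is less than $L$ for small $\delta$, and define
$$
g(z)=\exp\Big(-\frac{2i\lambda z}{\pi}\ln\frac{L-iz}{B-iz}\Big),\qquad
M=\frac{2\lambda}\pi\ln\frac LB=\frac{2\theta A}{\pi}\Lambda^{1/\gamma}+O(1).
$$
The exponent is holomorphic near the closed upper half-plane and has a finite limit at infinity, so $g$ is a bounded analytic signal. With $u=|t|/L$,
$$
\ln|g(t)|=\frac{2\lambda|t|}\pi\Big(\arctan\frac{|t|}B-\arctan u\Big)\le\ell\,\frac{2u}{\pi}\arctan\frac1u\le\ell\tanh u .
$$
For $u\le1$, the last step follows from $\arctan u\ge\pi u/4$ and $\tanh u\ge u-u^3/3$. For $u\ge1$ it follows from $2/\pi<\tanh1$. The first $N$ derivatives of the exponent are $O(M)$ on the real axis. Hence $g\in\mathcal A$ and $\|g\|_w\le CM^N$.

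Now write $g(z)=e^{-iMz+q(z)}$, where
$$
q(z)=\frac{2i\lambda z}\pi\big[\ln(1-iz/B)-\ln(1-iz/L)\big].
$$
In the closed upper half-plane $|q(z)|\le|z|^2/B$. Moreover $\Re q(t)\le\lambda|t|$ and $q(iy)\le0$. Apply (11) to $\widetilde H$ and $g-e^{-iMz}$, with $\nu_0=-M$ and $\mu=-M-1$. Since $|e^q-1|\le|q|e^{\max(\Re q,0)}$, the bracket is $O(1/B)$. By (17),
$$
|W_g(1)-\widetilde H(-M)|\le\delta^{-O(1)}e^{-1/\delta}\to0 .
$$
Because $\gamma$ is odd,
$$
|\widetilde H(-M)|=M^\beta e^{(\beta/\gamma)(1+M^\gamma)}=\delta^{-N(\theta A/A_*)^\gamma+o(1)}.
$$
Substitution in (9) shows that $E_N(\delta,R)\to\infty$. ∎

## Appendix C: Proof of the Polynomial Limit

By monotonicity in $R$, we may assume $R_*/\Lambda\le R\le R_*\Lambda$. In this appendix put
$$
\ell=\ln R,\qquad L=\ell/\delta,\qquad Y=\ell L,\qquad \bar w(t)=\min(R,e^{\delta|t|}).
$$
Then $\ell\sim(N+\kappa)\Lambda$, and $RY^{-\kappa}$ is comparable to $\delta^{-N}R/R_*$, which tends to infinity. Scales are restricted to $[\frac12,2]$.

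*An expansion at zero frequency.* Let $g$ be a bounded analytic signal such that
$$
|g^{(j)}(t)|\le C_j\bar w(t)\qquad\text{for every }j\ge0. \tag{18}
$$
Fix integers $q>N+\kappa+2$, then $p$ with $\alpha_p>q$, and then $n>\alpha_p+1$. For $0<\alpha<n$ define Liouville's fractional derivative
$$
J_\alpha g=\frac1{\Gamma(n-\alpha)}\int_0^\infty y^{n-\alpha-1}(-\partial_y)^n[g(iy)]\,dy .
$$
It converges because $g^{(n)}(iy)=O(\min(1,y^{-n}))$ for fixed $g$. It sends $e^{i\nu t}$ to $\nu^\alpha$, and for integer $\alpha$ it equals $D^\alpha g(0)$.

Subtract the first $p$ terms of (5) from $H_s$, extend by zero to $\nu\le0$, and divide by $(1+\nu^2)^n$. The result has $q$ integrable derivatives, so its kernel $k_s$ is $O((1+|t|)^{-q})$. Consequently
$$
W_g(s)=\sum_{k<p}c_ks^{\alpha_k}J_{\alpha_k}g+\int k_s\,(1+D^2)^ng\,dt. \tag{19}
$$
This holds for $g(t)\chi(\epsilon t)$ by Fourier inversion, and for $g$ by dominated convergence. Splitting at $|t|=1/\delta$ shows that the last integral is $O(1+R\delta^{q-1})=O(1)$. The terms with integer $\alpha_k$ are also $O(1)$.

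To bound the others, let $\mathcal P$ be the Poisson integral of $\ln\bar w$, so that $|g^{(j)}|\le C_je^{\mathcal P}$. Put $y_0=Y/\ell^3$. By (3), $\mathcal P(iy)\le C$ for $y\le y_0$. The contribution of $|t|\le L/2$ gives, for every $y>0$,
$$
\ell-\mathcal P(iy)\ge\frac\ell\pi\arctan\frac L{2y}\ge c_1\min(\ell,Y/y).
$$
Both $\mathcal P$ and $\ell-\mathcal P$ are positive harmonic functions. Harnack's inequality therefore extends these bounds, with changed constants, to the discs $|z-iy|\le y/2$. Together with Cauchy's estimate, this gives
$$
|g^{(n)}(iy)|\le
\begin{cases}
C\min(1,y^{-n}),&y\le y_0,\\
CRy^{-n}e^{-c_2\min(\ell,Y/y)},&y\ge y_0,
\end{cases}
$$
where $c_1$ and $c_2$ here denote positive absolute constants. Integrating, we find
$$
|J_\alpha g|\le C+CRY^{-\alpha}\big(\ell^{3\alpha}e^{-c_2\ell}+1\big)\le C(1+RY^{-\alpha}).
$$
Since $\kappa$ is the least noninteger exponent in (5), formula (19) becomes
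$$
W_g(s)=c_*s^\kappa J_\kappa g+o(RY^{-\kappa})=O(RY^{-\kappa}), \tag{20}
$$
where $c_*\ne0$ is the coefficient of $\nu^\kappa$ in (5).

*Tolerance.* For $f\in\mathcal S_N(\delta,R)$ let $g=\delta^{-N}\varphi(2D)f$, with $\varphi$ as in Appendix A. We verify (18). At a time $t_0$,
$$
\delta^Ng^{(j)}(t_0)=\int k(\tau)e^{i\omega(t_0)\tau}h_0(\tau)\,d\tau,\qquad h_0(\tau)=e^{-i\omega(t_0)\tau}f(t_0+\tau),
$$
where $k$ is the Schwartz kernel of $(i\nu)^j\varphi(2\nu)$. This multiplier vanishes near $\omega(t_0)\ge\frac12$, so the integral annihilates polynomials in place of $h_0$. As in (2),
$$
|h_0^{(N)}(\tau)|\le C\delta^N(1+\delta|\tau|)^N\bar w(t_0)\bar w(\tau).
$$
Taylor's theorem now gives (18), since the decay of $k$ beyond $|\tau|=1/\delta$ outweighs the polynomial size of $R$.

Finally,
$$
W_f(s)=\langle H_s[1-\varphi(2\,\cdot)],f\rangle+\delta^NW_g(s).
$$
The first multiplier has a Schwartz kernel. Equations (4) and (20) give $|W_f(s)-H(s)|\le C(\delta+R/R_*)$.

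*Failure.* Use (6) with $\theta=\frac12$, so that $w=\exp(\ell\tanh u)$ with $u=|t|/(2L)$ in the present notation. Take
$$
g(z)=R\exp[-2Y/(2L-iz)].
$$
Then $\ln|g(t)|=\ell u^2/(1+u^2)\le\ell\tanh u$, because $e^{2u}\ge1+2u^2$. Each derivative of the exponent is bounded on the real axis, uniformly in $\delta$. Hence (18) holds and $\|g\|_w\le C$.

The substitution $y=2Y\xi$ gives
$$
\frac{(2Y)^\kappa}{R}J_\kappa g=\frac1{\Gamma(n-\kappa)}\int_0^\infty\xi^{n-\kappa-1}(-\partial_\xi)^ne^{-1/(\xi+1/\ell)}d\xi\ \longrightarrow\ \frac{\Gamma(\kappa)}{\Gamma(-\kappa)}\ne0 .
$$
The limit follows from dominated convergence and $n$ integrations by parts. By (20), $|W_g(1)|$ is comparable to $\delta^{-N}R/R_*$. Then (9) shows that $E_N(\delta,R)\to\infty$ when $R/R_*\to\infty$. ∎

## Appendix D: Proof of the Log-Log Barrier

Let $d_n=\sup\{\delta\le1:\ln R(\delta)\ge n\}$. The hypotheses imply that $d_n$ decreases to zero and that $d_n\ge1/n$. Moreover,
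$$
\sum_{n\ge1}\frac{d_n}n=\int_0^1\sum_{n\le\ln R(\delta)}\frac1n\,d\delta,
$$
so (14) is equivalent to $\sum d_n/n<\infty$.

*The convergent case.* We use an infinite product of the kind introduced by Ingham [11]. Put $a_n=d_n/n+n^{-2}$, and choose $n_0$ with $4e\sum_{n\ge n_0}a_n\le\frac12$. Define
$$
k(t)=\prod_{n\ge n_0}\Big(\frac{\sin(2ea_nt)}{2ea_nt}\Big)^2 .
$$
For $\frac12\le s\le2$, every factor of $k(t/s)$ with $a_n|t|\ge1$ is at most $e^{-2}$. This condition holds for all $n\le\sqrt{|t|}$. It also holds for all $n\le\min(\delta|t|,\ln R(\delta))$, since then $d_n\ge\delta$. Therefore
$$
k(t/s)\min(R(\delta),e^{\delta|t|})\le Ce^{-\sqrt{|t|}},
$$
uniformly in $\delta$. The wavelet $\psi=2e^{it}k/\int k$ is rapidly decaying and has spectrum in $[\frac12,\frac32]$. Since $k$ is even and nonnegative, $|H|$ has its unique maximum at $1$, and $H'(1)=0$. Both assertions now follow from (4).

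*The divergent case.* Suppose that a rapidly decaying wavelet does not fail. By (9) with $\theta=\frac12$,
$$
|W_g(1)|\le C\delta^{-N}\|g\|_w \tag{21}
$$
for all $g\in\mathcal A$, whenever $\delta$ is small and $1\le\ell\le\ln R(\delta)$. We use this to bound $H^{(n)}$, by approximating $t^n$ with bounded analytic signals. Below, $C$ is independent of $n$ and $j$.

Fix a large $n$. For $j\ge0$ put
$$
\delta_j=2^{-j-1}d_n,\qquad \ell_j=2^jn,\qquad L_j=4^{j+1}n/d_n,\qquad Y_j=12L_j,
$$
and let $w_j$ be the corresponding weight (6). The monotonicity assumption gives $\ell_j\le\ln R(\delta_j)$. Define
$$
p_j(z)=(iY_j)^n\sum_{k=n}^{\ell_j}\binom{k-1}{n-1}u^k,\qquad u=\frac z{z+iY_j}.
$$
This is a truncation of the power series for $z^n=[iY_ju/(1-u)]^n$.

On $\Im z\ge-1$ we have $|u|\le1$, and on $|z|\le L_j+1$ we have $|u|\le1/(2e)$. On these two regions, respectively,
$$
|p_j|\le Y_j^n\binom{\ell_j}n\le(e2^jY_j)^n,\qquad
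|z^n-p_j|\le Y_j^n\sum_{k>\ell_j}\frac{2^{k-1}}{(2e)^k}\le Y_j^ne^{-\ell_j}. \tag{22}
$$
Also $w_j\ge e^{3\ell_j/4}$ for $|t|\ge L_j$. Cauchy's estimate on unit discs therefore gives, for $0\le\nu\le1$,
$$
\|e^{i\nu t}p_0\|_{w_0}\le(Cn/d_n)^n,\qquad
\|e^{i\nu t}(p_{j+1}-p_j)\|_{w_j}\le(C8^jn/d_n)^ne^{-3\cdot2^jn/4}.
$$

By (22), $p_j(t)\to t^n$. Since $L_j\ge2^j$, (22) also bounds all the $|p_j(t)|$ by a single multiple of $(1+t^2)^n$. Rapid decay of $\psi$ then implies that the transform of $e^{i\nu t}p_j$ at scale $1$ tends to $(-i)^nH^{(n)}(\nu)$. Applying (21) to each term of the telescoping sum, and using $d_n\ge1/n$, we obtain
$$
|H^{(n)}(\nu)|\le d_n^{-N}(Cn/d_n)^n\Big[1+\sum_{j\ge0}\big(2^{jN}8^je^{-3\cdot2^j/4}\big)^n\Big]\le(C'n/d_n)^n .
$$

The function $H$ is smooth on $\mathbb R$ and vanishes for $\nu\le0$, so this bound holds on $[-1,1]$. The Denjoy–Carleman theorem [14, Thm. 1.3.8] states that a smooth function on an interval is zero if it vanishes to infinite order at a point and its $n$th derivatives are bounded by $A_n^n$ for all large $n$, where $A_n$ increases and $\sum1/A_n=\infty$. It applies with $A_n=C'n/d_n$ and gives $H(1)=0$, a contradiction. ∎
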